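\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Zb}{\mathbb{Z}}

\title{Minimax-Optimal Status Updating for an Energy Harvesting Sensor with an Unknown Stationary Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor with an infinite battery and unit-rate Poisson energy arrivals sends status updates over an erasure channel, without channel state information or feedback. For independent erasures with success probability $p$, Feng and Yang showed that best-effort uniform (BU) updating minimizes the long-term average Age of Information (AoI) among bounded updating policies. We let the success probability be an arbitrary stationary process that is at most $p$ and is independent of the energy arrivals. We derive a lower bound for all policies and all such channels. BU updating attains it on every on-off channel whose outages have integer lengths, which includes the memoryless channel. When the channel law is unknown, we prove that the smallest worst-case ratio to the optimal AoI for a known law is exactly $\frac{p}{2-p}\coth\frac p2$. A jittered version of BU updating achieves this ratio and adds only $p/12$ to the AoI on the memoryless channel. Finally, among policies within a factor $1+\eta$ of optimal on the memoryless channel, the best worst-case ratio is $\Theta(1+p/\sqrt\eta)$, uniformly in $p$ and $\eta$.
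\end{abstract}

\section{Introduction}
A sensor powered by energy harvesting (EH) has to decide when to spend a supply of energy that arrives at random. If its task is to keep a destination informed, a natural criterion is the Age of Information (AoI) \cite{kaul}, the time elapsed since the newest delivered update was generated.

AoI minimization with an EH source was studied early on in \cite{yates}. For a perfect channel and an infinite battery, Wu, Yang and Wu \cite{wu} proved the optimality of \emph{best-effort uniform} (BU) updating, which transmits periodically whenever energy permits. Finite batteries lead to threshold policies \cite{arafa1,bacinoglu}. The work closest to this paper is that of Feng and Yang \cite{feng1}. They let each update succeed independently with probability $p$, with no feedback. They showed that BU updating achieves the average AoI $\frac{2-p}{2p}$, and that this is optimal among online policies whose updating epochs have finite means. The journal version \cite{feng2} adds perfect feedback, and \cite{arafa2} treats a unit battery and multiple sources. Erasures are independent in all three papers, as they are in the recent study of open-loop blocklength schedules in \cite{wegener}.

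Channel memory has been considered in other settings. An energy-constrained source on a Gilbert--Elliott channel is optimized in \cite{yao}, using acknowledgments or delayed channel sensing. Competitive ratios for multi-user AoI scheduling over adversarial channels are studied in \cite{banerjee}.

In this paper, we keep the energy model of \cite{feng1} and its lack of feedback, but drop the independence of the erasures. The success probability may be any stationary process with values in $[0,p]$ that is independent of the sensor. Our results are as follows.
\begin{itemize}
\item We give a lower bound on the AoI for every such channel and every policy (Theorem~\ref{thm:lower}). BU updating attains it on all on-off channels whose outage lengths are multiples of the mean energy inter-arrival time (Theorem~\ref{thm:bu}). The case with no outages is the main theorem of \cite{feng1}, without its restriction on the policies.
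\item When the channel law is unknown, we find the minimax ratio to the optimal AoI exactly. It equals $\frac{p}{2-p}\coth\frac p2$, and it is achieved by jittering the BU epochs (Theorem~\ref{thm:minimax}).
\item We determine, up to absolute constants, the tradeoff between this ratio and the AoI on the memoryless channel (Theorem~\ref{thm:tradeoff}). In particular, \emph{every} policy that is exactly optimal in the model of \cite{feng1} has infinite AoI on one fixed stationary channel whose optimal AoI is finite.
\end{itemize}

Several ideas we use come from earlier work. Comparison with a virtual policy is used in \cite{feng1}, although our virtual policies are different. Jittered, or stratified, sampling is classical \cite{cochran}, and so is the use of random sampling times against aliasing \cite{shapiro,cook}. The linear interpolation of $(1-p)^n$ bounds detection probabilities in patrol games \cite{lin}. The question answered by Theorem~\ref{thm:tradeoff} is modeled on the tradeoff between consistency and robustness for algorithms with predictions \cite{purohit}.

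\section{System Model and Problem Formulation}
Energy units arrive according to a Poisson process $A(t)$, whose rate is normalized to one. The battery is infinite and initially holds $E_0\ge1$ units. An update costs one unit and takes no time. A policy $\pi$ is a sequence of updating epochs $0<l_1\le l_2\le\cdots$, which may be finite. With $M(T)$ denoting the number of epochs in $(0,T]$, energy causality requires
\begin{equation}\label{eq:causal}
M(T)\le E_0+A(T)\qquad\text{for all }T\ge0 .
\end{equation}
There is no channel state information or feedback, so the epochs are functions of the energy arrivals and of private randomness. Let $\Pi$ be the set of all such policies. We impose no moment conditions, and we even allow knowledge of future energy arrivals. All policies that we construct are online.

Fix $p\in(0,1]$ and put $q:=1-p$, with the convention $0^0=1$. A \emph{channel} is a strictly stationary process $\{g(t)\}_{t\in\mathbb R}$ with right-continuous paths and values in $[0,1]$. It is independent of the energy arrivals and of the private randomness. Given all of these, updates succeed independently, and an update sent at time $t$ succeeds with probability $p\,g(t)$. The memoryless channel of \cite{feng1} is $g\equiv1$, which we denote by $\mathbf 1$.

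An update is delivered at time zero. Let $\Delta(t)$ be the time since the last delivery in $[0,t]$, and let $R(T):=\int_0^T\Delta(t)\,dt$. Define
\[
J(\pi,g):=\limsup_{T\to\infty}\Eb\Big[\frac{R(T)}T\Big],\qquad
J^*(g):=\inf_{\pi\in\Pi}J(\pi,g),\qquad J_0:=\frac{2-p}{2p}.
\]
Thus $J^*(g)$ is the best average AoI for a sensor that knows the law of $g$. A sensor that does not know the law uses the same policy on all channels. We measure such a policy by its \emph{worst-case ratio}
\[
\rho(\pi):=\sup_{g:\,J^*(g)<\infty}\frac{J(\pi,g)}{J^*(g)} .
\]

We will work with the time-averaged tail of the AoI,
\[
D(x,T):=\frac1T\int_0^T\Pb[\Delta(t)\ge x]\,dt,
\qquad\text{so that}\qquad
\Eb\Big[\frac{R(T)}T\Big]=\int_0^\infty D(x,T)\,dx .
\]
For $t\ge x$, the event $\Delta(t)\ge x$ means that no update in $(t-x,t]$ succeeds. For $t<x$ it is impossible.

\section{A Lower Bound}
For $r\in[0,1)$, let $h_r$ be the linear interpolation of the sequence $r^{|n|}$, i.e.,
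\[
h_r(y):=\sum_{n\in\Zb}r^{|n|}\Lambda(y-n),\qquad \Lambda(y):=(1-|y|)^+ .
\]
On $[0,\infty)$, the function $h_r$ is convex and non-increasing, and its integral is $\frac{1+r}{2(1-r)}$. For a channel $g$, define
\[
Y(x):=\int_{-x}^0g(t)\,dt,\qquad F_g(r):=\int_0^\infty\Eb[h_r(Y(x))]\,dx .
\]
Since $Y(x)\le x$, we have $F_g(q)\ge J_0$, with equality for $g=\mathbf 1$.

\begin{Theorem}\label{thm:lower}
For every channel $g$, every $\pi\in\Pi$ and every $x>0$,
\[
\liminf_{T\to\infty}D(x,T)\ge\Eb[h_q(Y(x))] .
\]
Consequently, $J^*(g)\ge F_g(q)$.
\end{Theorem}
\begin{proof}
Let $x_1,\dots,x_k\in[0,1]$, and let $N$ be a sum of independent Bernoulli variables with these means. By Jensen's inequality,
\[
\prod_i(1-px_i)=\Eb[q^N]=\Eb[h_q(N)]\ge h_q\Big(\sum_ix_i\Big).
\]
The channel is stationary and independent of the epochs. For fixed $t\ge x$, we may therefore replace $g(l_n)$ by $g(l_n-t)$ inside an expectation, which gives
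\[
\Pb[\Delta(t)\ge x]\ge\Eb[h_q(W_t)],\qquad W_t:=\sum_{l_n\in(t-x,t]}g(l_n-t).
\]
Each epoch in $(0,T]$ contributes at most $Y(x)$ to $\int_x^TW_t\,dt$, and $\Eb[M(T)]\le E_0+T$ by \eqref{eq:causal}. Condition on $g$, and apply Jensen's inequality to the average over both the epochs and $t\in[x,T]$. For $T>x$ we obtain
\[
D(x,T)\ge\frac{T-x}T\,\Eb\Big[h_q\Big(\frac{E_0+T}{T-x}\,Y(x)\Big)\Big].
\]
Bounded convergence gives the first claim. Fatou's lemma in $x$ gives the second.
\end{proof}

The performance of our policies will be bounded by $F_g(r)$ with $r\ge q$. The next lemma compares this quantity with the lower bound, uniformly over channels.

\begin{Lemma}\label{lem:compare}
For every channel $g$, the function $r\mapsto\frac{1-r}{1+r}F_g(r)$ is non-increasing on $[0,1)$. In particular, for $0<\beta\le p$,
\begin{equation}\label{eq:compare}
\int_0^\infty\Eb[e^{-\beta Y(x)}]\,dx\le\frac p{2-p}\coth\Big(\frac\beta2\Big)F_g(q).
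\end{equation}
\end{Lemma}
\begin{proof}
Fix $T$ and a path of $g$, and put $y(t):=\int_0^tg$. Let $m(z)$ be the Lebesgue measure of $\{t\in[0,T]:z\le y(t)<z+1\}$. By Fubini's theorem,
\[
c_n:=\int_{\mathbb R}m(z)m(z+n)\,dz=\int_0^T\!\!\int_0^T\Lambda(y(t)-y(s)-n)\,ds\,dt .
\]
Only finitely many $c_n$ are nonzero, and
\[
\hat c(\omega):=\sum_nc_ne^{in\omega}=\int_0^1\Big|\sum_km(z+k)e^{ik\omega}\Big|^2dz\ge0 .
\]
Using $\sum_nr^{|n|}e^{in\omega}=(1-r^2)/|1-re^{i\omega}|^2$, we get
\[
\frac{1-r}{1+r}\int_0^T\!\!\int_0^Th_r(y(t)-y(s))\,ds\,dt
=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\hat c(\omega)\,d\omega}{1+\frac{2r}{(1-r)^2}(1-\cos\omega)} .
\]
The right side is non-increasing in $r$. By stationarity, the expectation of the double integral on the left is
\[
2T\int_0^T\Big(1-\frac xT\Big)\Eb[h_r(Y(x))]\,dx .
\]
Divide by $2T$ and let $T\to\infty$. Monotone convergence proves the first claim. For \eqref{eq:compare}, take $r=e^{-\beta}\ge q$, and note that $e^{-\beta y}\le h_r(y)$ for $y\ge0$ by convexity.
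\end{proof}

\section{Optimal Online Status Updating}
We consider policies that draw a schedule in advance and follow it as far as the battery allows.

\begin{Definition}[Best-Effort Updating]\label{def:be}
Let $0<s_1\le s_2\le\cdots$ be a schedule that is independent of the energy arrivals and of the channel. The best-effort policy sends an update at $s_n$ if the battery holds at least one unit, and skips $s_n$ otherwise. The associated \emph{virtual} policy ignores the battery and sends at every $s_n$. We name three schedules.
\begin{itemize}
\item Uniform (BU): $s_n=n$.
\item Jittered (BJ): $s_n=n+U_n$, where the $U_n$ are i.i.d.\ uniform on $(-\frac12,\frac12)$.
\item Gliding (BG$_L$), for an integer $L\ge2$: for $n=iL+j$ with $i\ge0$ and $1\le j\le L$,
\[
s_n=n+\Big(1-\frac jL\Big)U_i+\frac jL\,U_{i+1},
\]
where the $U_i$ are i.i.d.\ uniform on $(-1,1)$.
\end{itemize}
\end{Definition}

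All three schedules satisfy $|s_n-n|\le1$. We will also refer to the \emph{greedy} policy, which sends one update at each energy arrival. Given $g$, its deliveries form a Poisson process of intensity $pg(t)$. Hence
\begin{equation}\label{eq:greedy}
J(\mathrm{greedy},g)=\int_0^\infty\Eb[e^{-pY(x)}]\,dx .
\end{equation}

\subsection{Reduction to the Virtual Policy}
For a schedule and a number $a\in(0,1]$, define
\[
D^a(x,T):=\frac1T\int_x^T\Eb\Big[\prod_{s_n\in(t-x,t]}\big(1-a\,g(s_n)\big)\Big]dt
\]
for $x\le T$, and $D^a(x,T):=0$ for $x>T$. Then $D^p$ is the time-averaged tail under the virtual policy. Let $\kappa:=\Pb[A(1)\ge3]>0$.

\begin{Lemma}\label{lem:virtual}
If $|s_n-n|\le1$ for all $n$, then the best-effort policy $\pi$ satisfies
\begin{equation}\label{eq:virtual}
0\le D(x,T)-D^p(x,T)\le\min\Big\{\frac{x(1+2\sqrt T)}T,\ D^{\kappa p}(x,T)\Big\}.
\end{equation}
If, moreover, $D^{\kappa p}(\cdot,T)$ is bounded by one integrable function for all $T\ge1$, then
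\[
J(\pi,g)=\limsup_{T\to\infty}\int_0^\infty D^p(x,T)\,dx .
\]
\end{Lemma}
\begin{proof}
Let $O_n$ be the number of skipped epochs among the first $n$. If $s_n$ is skipped, then $E_0+A(s_n)-(n-O_n)<1$, and so $O_n\le n-A(n-1)$. The number of skipped epochs in $(0,T]$ is therefore at most $1+\sup_{t\le T}|A(t)-t|$. By Doob's $L^2$ inequality, its mean is at most $1+2\sqrt T$.

Run the actual and virtual policies with the same erasure outcomes. The virtual AoI is never the larger one. The two events $\{\Delta(t)\ge x\}$ coincide unless $(t-x,t]$ contains a skipped epoch. This proves the left inequality in \eqref{eq:virtual} and the first upper bound.

Next, $s_1$ is always used, because $E_0\ge1$. For $n\ge2$, the epoch $s_n$ is used whenever at least three energy units arrive in $(n-2,n-1]$, since only the two preceding epochs can consume them first. These arrival events have probability $\kappa$. They are independent of each other, of the schedule and of the channel. Hence $D\le D^{\kappa p}$. The last claim follows from \eqref{eq:virtual} by dominated convergence.
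\end{proof}

\subsection{Exact Optimality of BU Updating}
\begin{Definition}[Integer-Outage Channel]
A channel is an \emph{integer-outage channel} if, almost surely, $g$ takes values in $\{0,1\}$ and $\{t:g(t)=0\}$ is a possibly empty union of disjoint intervals of positive integer length.
\end{Definition}

Apart from stationarity, there is no condition on the lengths of the periods between outages, or on the dependence among periods.

\begin{Theorem}\label{thm:bu}
On every integer-outage channel, BU updating is optimal in $\Pi$, and
\[
J(\mathrm{BU},g)=J^*(g)=F_g(q).
\]
It also attains the tail bound of Theorem~\ref{thm:lower} for every $x>0$.
\end{Theorem}
\begin{proof}
Let $N_t$ be the number of points of $\Zb-t$ in the set $G:=\{u\in(-x,0]:g(u)=1\}$. By stationarity, the integrand in the definition of $D^a$ equals $\Eb[(1-a)^{N_t}]$.

Fix $g$. Then $N_t$ has period one in $t$, and its average over a period is $Y(x)$. Remove from $(-x,0]$ the outages that are not contained in it. What remains is an interval $I$, possibly empty. The set $G$ is obtained from $I$ by removing finitely many whole outages, whose total length $k$ is an integer. For almost every $t$, these outages contain exactly $k$ points of $\Zb-t$. Hence $N_t$ equals $\lfloor|I|\rfloor-k$ or $\lceil|I|\rceil-k$.

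Since $h_{1-a}$ is affine between consecutive integers, the average of $(1-a)^{N_t}$ over a period is $h_{1-a}(Y(x))$. Therefore
\[
D^a(x,T)\le\Big(1+\frac1T\Big)\Eb[h_{1-a}(Y(x))].
\]
With $a=p$, this and \eqref{eq:virtual} prove the claim about the tails.

If $F_g(q)=\infty$, the remaining claim follows from Theorem~\ref{thm:lower}. Otherwise $F_g(1-\kappa p)<\infty$ by Lemma~\ref{lem:compare}. Lemma~\ref{lem:virtual} then applies and gives $J(\mathrm{BU},g)\le F_g(q)$, which matches Theorem~\ref{thm:lower}.
\end{proof}

Taking $g=\mathbf 1$ gives $J(\mathrm{BU},\mathbf 1)=J^*(\mathbf 1)=J_0$, which is the result of \cite{feng1} for all of $\Pi$. Some condition on the outages is necessary, as Theorem~\ref{thm:tradeoff} will show.

\subsection{Minimax Optimality of BJ Updating}
We now allow arbitrary channels. We first bound the tails under the two randomized schedules.

\begin{Lemma}\label{lem:tail}
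For every channel and every $a\in(0,1]$,
\[
D^a(x,T)\le\Big(1+\frac1T\Big)\Eb[e^{-\beta Y(x)}],
\]
where $\beta=a$ for BJ and $\beta=\frac a{4(1+aL)}$ for BG$_L$.
\end{Lemma}
\begin{proof}
Fix $g$ and $t\ge x$. Let $f$ equal $g$ on $(t-x,t]$ and zero elsewhere, and put $y_n:=\int_{n-1/2}^{n+1/2}f$. We claim that
\begin{equation}\label{eq:product}
\Eb\Big[\prod_{n\ge1}(1-af(s_n))\,\Big|\,g\Big]\le\exp\Big(-\beta\sum_{n\ge1}y_n\Big).
\end{equation}
For BJ, the left side is $\prod_n(1-ay_n)$, and the claim follows.

For BG$_L$, the offset $s_n-n$ has the law of $\tau U_0+(1-\tau)U_1$ for some $\tau\in[\frac12,1]$. Its density at $u\in(-1,1)$ is
\[
\min\Big\{\frac1{2\tau},\ \frac{1-|u|}{4\tau(1-\tau)}\Big\},
\]
where the second term is absent if $\tau=1$. This is at least $\frac12$ for $|u|\le\frac12$, so $\Eb[f(s_n)\mid g]\ge y_n/2$.

Consider a block $B_i:=\{iL+1,\dots,iL+L\}$, and let $S:=\sum_{n\in B_i}f(s_n)\le L$. Then
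\[
\prod_{n\in B_i}(1-af(s_n))\le e^{-aS}\le\frac1{1+aS}\le1-\frac{aS}{1+aL}.
\]
The conditional mean of this product is thus at most $\exp(-2\beta\sum_{n\in B_i}y_n)$. Block $B_i$ depends only on $U_i$ and $U_{i+1}$, so blocks of the same parity are independent. Keep the parity that carries at least half of $\sum_ny_n$, and bound the other factors by one. This proves \eqref{eq:product}.

If $t\ge x+\frac12$, then $\sum_{n\ge1}y_n=\int_{t-x}^tg$, which has the law of $Y(x)$. If $x\le t<x+\frac12$, the sum is smaller than this integral by at most $\frac12$, which costs a factor $e^{\beta/2}\le2$. Taking expectations and integrating over $t$ completes the proof.
\end{proof}

Suppose that $F_g(q)<\infty$. Lemma~\ref{lem:tail} with $a=\kappa p$, together with \eqref{eq:compare}, supplies the integrable bound required in Lemma~\ref{lem:virtual}. Lemma~\ref{lem:tail} with $a=p$, together with \eqref{eq:compare} and \eqref{eq:greedy}, then gives
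\begin{align}
J(\mathrm{BJ},g)&\le J(\mathrm{greedy},g)\le\frac p{2-p}\coth\Big(\frac p2\Big)F_g(q),\label{eq:bj}\\
J(\mathrm{BG}_L,g)&\le(9+8pL)\,F_g(q).\label{eq:bg}
\end{align}
In \eqref{eq:bg} we used $\coth z\le1+1/z$ and $2-p\ge1$. The next lemma gives the cost of the randomization on the memoryless channel.

\begin{Lemma}\label{lem:nominal}
We have $J(\mathrm{BJ},\mathbf 1)=J_0+\frac p{12}$ and $J(\mathrm{BG}_L,\mathbf 1)\le\big(1+\frac2{3L^2}\big)J_0$.
\end{Lemma}
\begin{proof}
By Lemma~\ref{lem:virtual}, it suffices to treat the virtual policies. Let $d_n:=s_n-s_{n-1}$, with $s_0=0$. Given the schedule, the expected AoI just after $s_{n-1}$ is $\sum_{i<n}q^{n-i}d_i$. Hence
\begin{equation}\label{eq:quadratic}
\Eb[R(s_N)]=\frac12\sum_{i,j\le N}q^{|i-j|}\,\Eb[d_id_j].
\end{equation}
Since $R$ is increasing and $|s_N-N|\le1$, the average AoI is the upper limit of \eqref{eq:quadratic} divided by $N$. The terms that involve $d_1$ contribute $O(1)$. Also, $\Eb[d_n]=1$ and $\frac12\sum_{k\in\Zb}q^{|k|}=J_0$.

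For BJ, the gaps $d_n$ with $n\ge2$ have variance $\frac16$. Adjacent gaps have covariance $-\frac1{12}$, and all other pairs are uncorrelated. The excess over $J_0$ is therefore $\frac12(\frac16-\frac q6)=\frac p{12}$. For BG$_L$, these gaps have variance $\frac2{3L^2}$, which also bounds every covariance.
\end{proof}

We next show that no policy can improve the constant in \eqref{eq:bj}. We construct a finite family of channels whose usable time is concentrated in short, well separated zones. On each channel, one particular updating period meets the usable time exactly once per zone. On average over the family, a fixed policy does essentially no better than Poisson updating.

\begin{Lemma}\label{lem:converse}
Every $\pi\in\Pi$ satisfies $\rho(\pi)\ge\frac p{2-p}\coth\frac p2$.
\end{Lemma}
\begin{proof}
\emph{Step 1: The channels.} Fix an integer $v\ge2$, and put
\[
\mathcal K:=\{v^3+1,\dots,v^3+v\},\quad N:=\prod_{k\in\mathcal K}k,\quad
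\ell:=\frac N{v^3},\quad P:=v\ell,\quad\theta:=1+v^{-2}.
\]
Let $\Phi$ be uniform on $[0,P)$. The \emph{zones} are the intervals $\Phi+iP+[0,\ell)$, $i\in\Zb$. Divide each zone into $N$ consecutively numbered \emph{cells} of length $v^{-3}$, closed on the left and open on the right.

For $k\in\mathcal K$, define $g_k$ as follows. In each zone, choose one cell uniformly from each residue class of cell numbers modulo $k$. All choices are independent of each other and of $\Phi$. Set $g_k=1$ on the chosen cells and $g_k=0$ elsewhere. The process $g_k$ is stationary.

\emph{Step 2: A policy that knows $k$.} Use best-effort updating with $s_n=n\alpha$, where $\alpha:=k/v^3>1$. In every zone contained in $(0,\infty)$, the schedule visits each cell of one residue class once, and visits no other cell. Exactly one scheduled epoch in the zone thus lies in a chosen cell.

Moving these epochs to the ends of their zones gives a system with equally spaced attempts of period $P$ and success probability $p$. Its average AoI is $PJ_0$, by \eqref{eq:quadratic}. The AoI of the virtual policy exceeds the AoI of this system by at most $\ell$.

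Epoch $n$ is skipped with probability at most $\Pb[A(n\alpha)<n]$, which decays exponentially in $n$. Hence the last skipped epoch $\tau$ has finite mean, where $\tau:=0$ if none is skipped. The actual AoI exceeds the virtual AoI by at most $\tau$, and the two agree from the first delivery after $\tau$ onward. By dominated convergence, their expected difference tends to zero. Therefore
\begin{equation}\label{eq:informed}
J^*(g_k)\le PJ_0+\ell=P\Big(J_0+\frac1v\Big).
\end{equation}

\emph{Step 3: A fixed policy in one zone.} Condition on $\Phi$ and on the epochs of $\pi$. Consider a zone that contains $n$ updates, of which $n_c$ lie in cell $c$. Define
\[
w_c:=1-q^{n_c}\le\min\{1,pn_c\},\qquad
\gamma_{k,j}:=\frac kN\sum_{c\equiv j\ (\mathrm{mod}\ k)}w_c,\qquad
\sigma:=\frac{\theta pn}\ell .
\]
On channel $g_k$, all updates in the zone fail with probability $\prod_j(1-\gamma_{k,j})$. Since $k\le\theta v^3$, we have $\sum_j\gamma_{k,j}\le\sigma$.

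For each $k$, let $\mu_k:=\max_j\gamma_{k,j}$, and let $C_k$ be a residue class that attains this maximum. Distinct $k,k'\in\mathcal K$ have $\gcd(k,k')\le v$, so
\[
|C_k\cap C_{k'}|\le\frac N{\operatorname{lcm}(k,k')}\le Nv^{-5}.
\]
If cell $c$ lies in $\nu$ of the classes $C_k$, then $\nu w_c\le w_c+\binom\nu2$. Summing over cells gives
\[
\sum_{k\in\mathcal K}\frac Nk\,\mu_k\le pn+\frac{v^2}2\,Nv^{-5}.
\]
Multiplying by $\theta v^3/N$ yields $\sum_k\mu_k\le\sigma+1$. Consequently,
\begin{equation}\label{eq:spread}
\frac1v\sum_{k\in\mathcal K}\sum_j\gamma_{k,j}^2\le\frac{\sigma(\sigma+1)}v .
\end{equation}

\emph{Step 4: A fixed policy in one window.} Keep the same conditioning, and let $t\ge x$. Let $\sigma_t$ be the sum of $\sigma$ over the zones that meet $(t-x,t]$. If all updates in these zones fail, then $\Delta(t)\ge x$. For numbers $\gamma_i\in[0,1]$ with sum at most $\sigma_t$, the inequality $e^\gamma\ge1+\gamma$ gives
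\[
\prod_i(1-\gamma_i)\ge e^{-\sigma_t}\prod_i(1-\gamma_i^2)\ge e^{-\sigma_t}\Big(1-\sum_i\gamma_i^2\Big).
\]
Sum \eqref{eq:spread} over these zones, and then remove the conditioning. Writing $\Pb_k$ for probability on channel $g_k$, we obtain
\begin{equation}\label{eq:window}
\frac1v\sum_{k\in\mathcal K}\Pb_k[\Delta(t)\ge x]
\ge\Eb\Big[e^{-\sigma_t}\Big(1-\frac{\sigma_t(\sigma_t+1)}v\Big)\Big]
\ge\Eb[e^{-\sigma_t}]-\frac2v .
\end{equation}

\emph{Step 5: Averaging over time.} Let $K$ be the number of zones that meet $(-x,0]$, and let $Z$ be their union. The zones are stationary and independent of the epochs. So $\sigma_t$ has the same law as $\frac{\theta p}\ell\,\#\{n:l_n-t\in Z\}$. The integral of this expression over $t\in[x,T]$ is at most $\theta pK\,M(T+\ell)$.

Condition on $\Phi$ and apply Jensen's inequality as in Theorem~\ref{thm:lower}. This gives
\[
\liminf_{T\to\infty}\frac1T\int_x^T\Eb[e^{-\sigma_t}]\,dt\ge\Eb[e^{-\theta pK}]
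=h_{e^{-\theta p}}\Big(\frac xP+\frac1v\Big).
\]
The equality holds because $K$ is supported on two consecutive integers and has mean $(x+\ell)/P$. By \eqref{eq:window} and Fatou's lemma,
\[
\max_{k\in\mathcal K}J(\pi,g_k)\ge P\int_0^\infty\Big(h_{e^{-\theta p}}\Big(y+\frac1v\Big)-\frac2v\Big)^+dy .
\]
As $v\to\infty$, the lower limit of the integral is at least $\int_0^\infty h_{e^{-p}}=\frac12\coth\frac p2$, again by Fatou's lemma. Dividing by \eqref{eq:informed} gives $\rho(\pi)\ge\coth(p/2)/(2J_0)$, which is the claim.
\end{proof}

Combining Theorem~\ref{thm:lower}, inequality \eqref{eq:bj}, and Lemmas~\ref{lem:nominal} and~\ref{lem:converse}, we obtain the minimax result.

\begin{Theorem}\label{thm:minimax}
For every $p\in(0,1]$,
\[
\min_{\pi\in\Pi}\rho(\pi)=\rho(\mathrm{BJ})=\rho^*(p):=\frac p{2-p}\coth\frac p2 .
\]
On the memoryless channel, BJ updating has average AoI $\frac{2-p}{2p}+\frac p{12}$.
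\end{Theorem}

BJ updating uses neither $p$ nor the law of $g$. By \eqref{eq:bj}, the greedy policy has the same worst-case ratio, but it is never better than BJ updating on any channel. On the memoryless channel, its excess AoI is $\frac12$ instead of $\frac p{12}$. Inequality \eqref{eq:bj} also shows that the bound $F_g(q)$ is within a factor $\rho^*(p)$ of $J^*(g)$ on every channel.

\section{The Price of Near-Optimality on the Memoryless Channel}
A designer who trusts the memoryless model may want a smaller excess AoI than $p/12$. To quantify what this costs on other channels, define for $\eta\ge0$
\[
\rho_p(\eta):=\inf\{\rho(\pi):\pi\in\Pi,\ J(\pi,\mathbf 1)\le(1+\eta)J_0\}.
\]
We first strengthen the lower bound of \cite{feng1} by a term that measures how irregular the epochs are.

Fix $T$ and let $m:=M(T)+1$. Put $l_0:=0$, and for this section redefine $l_m:=T$. Let $b_0:=0$, and for $1\le n\le m$ let
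\[
b_n:=qb_{n-1}+l_n-l_{n-1},\qquad z_n:=pb_n-1 .
\]
These quantities depend only on the epochs, so their law is the same on every channel. Summing the recursion gives
\begin{equation}\label{eq:phase}
l_n=p\sum_{j=1}^nb_j+qb_n=n+\frac qp+\sum_{j=1}^nz_j+\frac qp\,z_n .
\end{equation}

\begin{Lemma}\label{lem:stability}
On the memoryless channel, every $\pi\in\Pi$ satisfies
\[
\Eb[R(T)]\ge J_0T+J_0\,\Eb\Big[T-m+\sum_{n=1}^mz_n^2\Big]-2J_0^2 .
\]
\end{Lemma}
\begin{proof}
Given the epochs, the expected AoI grows with slope one from $qb_{n-1}$ to $b_n$ between $l_{n-1}$ and $l_n$. Since $(1-q^2)/2=p^2J_0$, the conditional mean of $R(T)$ is
\[
\frac12\sum_{n=1}^m(b_n^2-q^2b_{n-1}^2)=J_0\sum_{n=1}^m(pb_n)^2+\frac{(qb_m)^2}2 .
\]
We have $(pb_n)^2=z_n^2+2pb_n-1$, and \eqref{eq:phase} gives $\sum_npb_n=T-qb_m$. The conditional mean therefore equals
\[
J_0\Big(2T-m+\sum_{n=1}^mz_n^2\Big)+\frac12(qb_m-2J_0)^2-2J_0^2 .
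\]
Drop the term $\frac12(qb_m-2J_0)^2$ and take expectations.
\end{proof}

A nearly optimal policy must thus keep the $z_n$ small. By \eqref{eq:phase}, most of its epochs then drift only slowly modulo one. The following channel exploits this. Let $U$ be uniform on $[0,1)$. Set $g^\circ(t)=1$ if the fractional part of $t+U$ is less than $\frac12$, and $g^\circ(t)=0$ otherwise. On this channel $Y(x)\ge\frac12(x-\frac12)^+$, so \eqref{eq:greedy} gives
\begin{equation}\label{eq:square}
J^*(g^\circ)\le\frac12+\frac2p\le\frac5{2p}.
\end{equation}

\begin{Lemma}\label{lem:lock}
Let $\eta>0$ and $N:=\lfloor(512\eta)^{-1/2}\rfloor$, and suppose that $pN\ge5$. If $J(\pi,\mathbf 1)\le(1+\eta)J_0$, then $J(\pi,g^\circ)\ge N/40$.
\end{Lemma}
\begin{proof}
Let $V:=\sum_{n=1}^mz_n^2$. Lemma~\ref{lem:stability} gives $\Eb[T-m+V]\le\eta T+o(T)$, and \eqref{eq:causal} gives $\Eb[T-m]\ge-E_0-1$. Since $2\eta\le1$,
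\[
\Eb\Big[m-\frac V{2\eta}\Big]
=T-\frac{\Eb[T-m+V]}{2\eta}+\Big(\frac1{2\eta}-1\Big)\Eb[T-m]\ge\frac T2-o(T).
\]
Split $\{1,\dots,m\}$ into blocks of $N$ consecutive indices, discarding the remainder. Call a block \emph{regular} if the sum of $z_n^2$ over it is at most $2\eta N$. At most $V/(2\eta N)$ blocks are not regular. The expected number of regular blocks is therefore at least $T/(2N)-o(T)$.

Condition on the epochs, and consider a regular block $\{k+1,\dots,k+N\}$. For every $n$ in the block, the Cauchy--Schwarz inequality gives
\[
\Big|\sum_{j=k+1}^nz_j\Big|\le N\sqrt{2\eta}\le\frac1{16}.
\]
Call $n$ an \emph{outlier} if $|z_n|>p/16$. The number of outliers in the block is at most
\[
\frac{512\eta N}{p^2}\le\frac1{Np^2}\le\min\Big\{\frac1{5p},\frac N{25}\Big\}.
\]
By \eqref{eq:phase}, every other index in the block satisfies $|l_n-n-\psi|\le\frac18$, where $\psi:=\frac qp+\sum_{j=1}^kz_j$.

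The epochs that are not outliers thus lie, modulo one, in an arc of length $\frac14$. With probability $\frac14$, the channel $g^\circ$ vanishes on this arc. Given the channel, all outliers fail with probability at least $\frac45$, by the union bound. Hence, with probability at least $\frac15$, no update of the block succeeds.

The block has at least $24N/25$ indices that are not outliers, and $N\ge5$. Its epochs therefore span a time of at least $\frac{24}{25}N-\frac54\ge N/\sqrt2$. If no update of the block succeeds, the area under the AoI over this span is at least $N^2/4$. The spans of different blocks have disjoint interiors and lie in $[0,T]$. So on $g^\circ$,
\[
\Eb[R(T)]\ge\Big(\frac T{2N}-o(T)\Big)\frac{N^2}{20},
\]
which proves the lemma.
\end{proof}

\begin{Theorem}\label{thm:tradeoff}
For all $p\in(0,1]$ and $\eta>0$,
\[
\max\Big\{\rho^*(p),\ \frac p{2300\sqrt\eta}\Big\}\le\rho_p(\eta)\le25+\frac{7p}{\sqrt\eta}.
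\]
Moreover, $\rho_p(\eta)=\rho^*(p)$ whenever $\eta\ge\frac{p^2}{6(2-p)}$. Every policy with $J(\pi,\mathbf 1)=J_0$, including BU updating, has $J(\pi,g^\circ)=\infty$. In particular, $\rho_p(0)=\infty$.
\end{Theorem}
\begin{proof}
For the upper bound, use BG$_L$ with $L=\max\{2,\lceil\sqrt{2/(3\eta)}\,\rceil\}$. It meets the constraint by Lemma~\ref{lem:nominal}. Since $L\le2+\sqrt{2/(3\eta)}$, inequality \eqref{eq:bg} and Theorem~\ref{thm:lower} give $\rho(\mathrm{BG}_L)\le25+7p/\sqrt\eta$.

For the lower bound, let $\pi$ meet the constraint. Theorem~\ref{thm:minimax} gives $\rho(\pi)\ge\rho^*(p)$. Let $N$ be as in Lemma~\ref{lem:lock}. If $pN\ge5$, that lemma and \eqref{eq:square} give $\rho(\pi)\ge pN/100$. The same inequality holds if $pN<5$, because $\rho(\pi)\ge1$. Hence
\[
101\,\rho(\pi)\ge pN+1\ge p(N+1)\ge\frac p{\sqrt{512\eta}},
\]
and $101\sqrt{512}<2300$.

BJ updating meets the constraint when $\eta\ge\frac p{12J_0}=\frac{p^2}{6(2-p)}$, which proves the second claim. Finally, if $J(\pi,\mathbf 1)=J_0$, then Lemma~\ref{lem:lock} applies for every sufficiently small $\eta>0$. Letting $\eta\to0$ gives $J(\pi,g^\circ)=\infty$.
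\end{proof}

\section{Numerical Results}
The table evaluates the exact expressions of Theorems~\ref{thm:bu} and~\ref{thm:minimax} and of \eqref{eq:greedy} at the three values of $p$ simulated in \cite{feng1}.
\begin{center}
\begin{tabular}{c|ccc|cc}
 & \multicolumn{3}{c|}{AoI on the memoryless channel} & \multicolumn{2}{c}{Worst-case ratio}\\
$p$ & BU & BJ & Greedy & BU & BJ and greedy\\ \hline
0.2 & 4.500 & 4.517 & 5.000 & $\infty$ & 1.115\\
0.6 & 1.167 & 1.217 & 1.667 & $\infty$ & 1.471\\
1.0 & 0.500 & 0.583 & 1.000 & $\infty$ & 2.164
\end{tabular}
\end{center}
At $p=0.2$, for example, jitter raises the AoI on the memoryless channel by less than $0.4\%$. In return, the AoI is within $11.5\%$ of $J^*(g)$ on every stationary channel whose success probability never exceeds $0.2$.

\section{Conclusions}
We studied status updating without feedback for an infinite-battery EH sensor over stationary erasure channels. BU updating is optimal among all policies on integer-outage channels, but its worst-case ratio over all channels is infinite. Jittering its epochs lowers this ratio to the minimum possible value, $\frac p{2-p}\coth\frac p2$. Gliding the epochs gives the best ratio, up to absolute constants, for any positive allowed loss on the memoryless channel. The constants in that tradeoff are not sharp. Finding them, and finding $J^*(g)$ exactly for a general known channel, remain open.

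\end{document}
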